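\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\err}{err}

\title{\bf Learning Generic Linear Systems with Gaussian Multiplicative Noises from One Trajectory: Optimal Rates Modulo the Noise Directions}
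\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract}
This paper asks how fast a discrete-time linear system with $n\ge2$ states, $m$ inputs and $r<n(n+m)$ Gaussian multiplicative noises can be learned from one trajectory. All coefficient matrices are unknown, the states are observed exactly, and there is no additive noise. Along the $r$ noise directions, the drift $[A\ B]$ cannot be estimated faster than $T^{-1/2}$. For the remaining directions and almost every plant, we determine the optimal rate over all feedback experiments. The error vanishes after finitely many steps if $r<n$. It is $e^{-\Theta(T)}$ if $n\le r<n+m$, and $T^{-1/2+o(1)}$ if $r>n+m$. At $r=n+m$ it is $T^{-1+o(1)}$ or $T^{-1/2+o(1)}$, according to an explicit algebraic condition. Given a stabilizer, the fast rates are attained at finite expected cost. For almost every stabilizable plant with $r\le n$, we also learn a linear quadratic controller whose relative excess cost is asymptotically $O(\kappa^3r/T)$ in probability. Here $\kappa$ compares the optimal Q-function with the positive definite stage cost, and the constant does not depend on $n$ or $m$.

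\section{Introduction}

Linear quadratic (LQ) control with multiplicative noises is well understood when the model is known \cite{dekoning}. Reinforcement learning (RL) aims to obtain the optimal controller from observed trajectories. Li, Li, Li and Zhang \cite{source} proposed a policy iteration for a discrete-time system with one multiplicative noise. They evaluate each policy by averaging sample paths over at least $n(n+1)/2$ time intervals, and they estimate unknown matrices $A,B$ by least squares. Their aim is to get by with short pieces of trajectory. This raises a basic question: how much does one trajectory of such a system reveal?

The closest results treat the noise as something to be averaged out. Xing et al.\ \cite{xing} identify first and second moments by least squares from many trajectories. Coppens and Patrinos \cite{cp2} give confidence bounds for a least-squares estimate of the second-moment dynamics and design controllers from it. The identification errors in these works decay as the inverse square root of the sample size. A recent two-stage least-squares method is given in \cite{twostage}. Other works assume more information. In \cite{cp1}, the noise matrices are known and samples of the noise are available. The Q-learning algorithm of Du, Meng and Zhang \cite{du} observes the realized random matrices, and its authors leave a version based on inputs and outputs to future work.

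Averaging overlooks a feature of multiplicative noise. For certain states and inputs, some linear function of the next state contains no noise. With few noises this happens at every step. With more noises the input must be chosen to make it happen. The right input depends on the unknown matrices, but each improvement of the model gives a less noisy experiment, which improves the model again. With still more noises the learner has to wait for a favorable state. We show that these mechanisms give the optimal learning rates. To our knowledge, neither the thresholds between them nor the matching lower bounds were known.

Our results, all for exact state observations and purely multiplicative Gaussian noises, are the following.

(1) For almost every plant, we find the optimal rate at which one trajectory determines $[A\ B]$ modulo the $r$ noise directions (Theorem \ref{main}). Identification is exact for $r<n$ and exponentially fast for $n\le r<n+m$. For $r=n+m$ the optimal exponent is $1$ under a spanning condition and $1/2$ without it. For $r>n+m$ it is $1/2$. In the three fast regimes the noise directions are learned at the same rate.

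(2) The lower bounds hold for every causal randomized choice of inputs. In the exponential regime, Gaussian probing noise at least proportional to the state, added to a fixed gain, can give only a polynomial rate (Remark \ref{dither}).

(3) Given a stabilizer, the fast rates are attained at an expected cost arbitrarily close to that of the stabilizer (Theorem \ref{safe}).

(4) For almost every plant with $r\le n$, the realized random matrices can be reconstructed from states and inputs, exactly or with exponentially small error. For stabilizable plants this gives an LQ controller whose asymptotic relative excess cost is bounded in terms of $r$ and one condition number only (Theorem \ref{lq}).

Several ideas come from elsewhere. That degenerate noise can give exact information about a drift is classical; see \cite{kkm} for linear stochastic differential equations. The dimension count in Theorem \ref{exact} follows Sontag \cite{sontag}. Our spanning condition is known in operator theory as reflexivity \cite{azoff}. Geometric convergence of a search whose noise vanishes at the optimum appears in \cite{jah}, and the backtracking in Algorithm 1 is modeled on \cite{feige}. Our results concern the information in the data. We do not claim that the learners are computationally efficient, and the constants in the exponential upper and lower bounds do not match.

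Section 2 formulates the problem, and Section 3 states the main theorem. Section 4 constructs the learners, and Section 5 proves the lower bounds. Section 6 treats the LQ problem. Section 7 gives examples, and Section 8 concludes.

Notation: A prime denotes transposition. Matrices carry the Frobenius inner product and norm $|\cdot|$, and $\|\cdot\|$ is the operator norm. The unit sphere of $\R^n$ is $\Sp^{n-1}$. The letters $c$ and $\Lambda$ denote small and large positive constants. They may change from line to line and, unless stated otherwise, depend on the plant. The letter $\eta$ denotes a fresh $N(0,I_m)$ vector. ``Almost every plant'' refers to Lebesgue measure.

\section{Problem Statement}

Let $n\ge2$, $m\ge1$, $d=n+m$ and $1\le r<nd$. Consider
\begin{equation}\label{sys}
x_{t+1}=Ax_t+Bu_t+\sum_{i=1}^r(C_ix_t+D_iu_t)w^i_t,\qquad x_0=\xi\ne0,
\end{equation}
where the vectors $w_t$ are independent $N(0,I_r)$ and are not observed. The model of \cite{source} is the case $r=1$. Write
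\[
G=[A\ B],\quad F_i=[C_i\ D_i],\quad z=(x,u),\quad F(z)=[F_1z\ \cdots\ F_rz],\quad G_t=G+\sum_iw_t^iF_i .
\]
Then $x_{t+1}=G_tz_t=Gz_t+F(z_t)w_t$. A \emph{plant} is a point $\theta=(G,F_1,\dots,F_r)\in\R^p$, where $p=(r+1)nd$. The matrices $G_t$ lie in the affine space
\[
\cA=\cA(\theta)=G+\cF,\qquad \cF=\operatorname{span}(F_1,\dots,F_r).
\]

\begin{definition}
A learner knows $n,m,r$. At time $t$ it chooses $u_t$ and an estimate $\hat G^{(t)}$ as Borel functions of $x_0,\dots,x_t$ and an independent random seed. Its error at time $T$ is
\[
e_T=\dist(\hat G^{(T)},\cA).
\]
For an estimate $\hat\cA$ of the whole space, put $\err(\hat\cA)=\inf\{|\tilde\theta-\theta|:\cA(\tilde\theta)=\hat\cA\}$.
\end{definition}

\begin{remark}
Even if the matrices $G_t$ were observed, locating $G$ inside $\cA$ would be a Gaussian mean estimation problem, with rate $T^{-1/2}$. The error $e_T$ measures the other $nd-r$ coordinates of $G$.
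\end{remark}

\begin{problem}\label{prob}
Find the fastest possible decay of $e_T$.
\end{problem}

\begin{definition}
Let $b(v,z)=F(z)'v=(v'F_iz)_{i=1}^r$. A pair of nonzero vectors $(v,z)\in\R^n\times\R^d$ is \emph{silent} if $b(v,z)=0$. The set of silent pairs of unit vectors is denoted by $\cZ$. The plant satisfies the \emph{spanning condition} {\rm(S)} if the matrices $vz'$, $(v,z)\in\cZ$, span $\cF^\perp$.
\end{definition}

If $(v,z_t)$ is silent, then $v'x_{t+1}=v'Gz_t$ exactly. For $z\neq0$ we measure the least noise at $z$ by
\[
\sigma(z)=\min_{|v|=1}|b(v,z)|/|z| .
\]

A gain $K$ is a \emph{stabilizer} if $u=Kx$ gives $\E|x_t|^2\to0$ from every initial state. The decay is then exponential. The cost of an input sequence is
\[
J(\xi;u)=\E\sum_{t\ge0}z_t'Wz_t,\qquad W=\begin{bmatrix}Q&S'\\S&R\end{bmatrix},
\]
and $J(\xi;K)$ is the cost of $u=Kx$. Whenever costs are discussed, we make the standard assumption.

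\begin{assumption}\label{aW}
The matrix $W$ is known and positive definite.
\end{assumption}

We use the following known facts.

\begin{lemma}\label{facts}
{\rm(a)} \cite{cw} If $f\neq0$ is a polynomial of degree at most $k$ and $w$ is standard Gaussian, then $\PP\big(|f(w)|\le\epsilon(\E f(w)^2)^{1/2}\big)\le\Lambda k\epsilon^{1/k}$, with an absolute constant $\Lambda$.

{\rm(b)} \cite{wongkew} Let $\cX\subset\R^n$ be a real algebraic set of dimension at most $n-\nu$. For $\epsilon\le h$, its $\epsilon$-neighborhood has volume at most $\Lambda\epsilon^\nu h^{n-\nu}$ in every cube of side $h$, where $\Lambda$ depends only on $\cX$.

{\rm(c)} \cite{bcr,harris} Consider a semialgebraic set of pairs $(F,y)$, where $F$ ranges over a vector space and $y$ over a set of dimension $N$. Suppose that each $y$ restricts $F$ to a set of codimension at least $e$. Then for almost every $F$ the set of corresponding $y$ has dimension at most $N-e$, and is empty if $N<e$. The same holds for complex constructible sets, for almost every real $F$.

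{\rm(d)} A sum of $N$ martingale differences with uniformly bounded second moments is almost surely $o(\sqrt N\log N)$.
\end{lemma}

Part (d) follows from martingale convergence and Kronecker's lemma.

\section{Optimal Learning Rates}

The following theorem answers Problem \ref{prob}.

\begin{theorem}\label{main}
There is a learner for which the upper bounds below hold for almost every plant, almost surely, for all large $T$. For every learner and every $\epsilon>0$, the lower bounds hold for almost every plant, almost surely, for all large $T$ that are powers of $2$.
\begin{center}\upshape
\begin{tabular}{llll}
\toprule
&Regime&Upper bound on $e_T$&Lower bound on $e_T$\\
\midrule
(i)&$r<n$&$0$&\\
(ii)&$n\le r<n+m$&$e^{-cT}$&$e^{-\Lambda T}$\\
(iii)&$r=n+m$ with (S)&$\Lambda T^{-1}\log^4T$&$T^{-1-\epsilon}$\\
(iv)&$r=n+m$ without (S), or $r>n+m$&$\Lambda T^{-1/2}\log T$&$T^{-1/2-\epsilon}$\\
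\bottomrule
\end{tabular}
\end{center}
In {\rm(i)--(iii)} the learner also returns an affine space $\hat\cA_T$ such that $\err(\hat\cA_T)$ obeys the same upper bound.
\end{theorem}

The upper bounds are proved in Section 4 and the lower bounds in Section 5. Both rest on the geometry of silent pairs. Call a silent pair $(v,(x,u))$ \emph{regular} if $x\ne0$, if $\rank F(z)=\min(r,n-1)$, and if the derivative of $b$ with respect to $(v,u)$ has rank $\min(r,d-1)$.

\begin{lemma}\label{generic}
For almost every $(F_1,\dots,F_r)$ the following statements hold.

{\rm(a)} $\dim\cF=r$, and for some $u^0$ the first $\min(n,r)$ columns of $F((0,u^0))$ are independent.

{\rm(b)} Zero is a regular value of $b$ on $\Sp^{n-1}\times\Sp^{d-1}$, and the regular pairs are dense in $\cZ$.

{\rm(c)} If $r<d$, then {\rm(S)} holds.
\end{lemma}

\begin{proof}
Part (a) says that certain nonzero polynomials do not vanish.

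For fixed $(v,z)$, the map $F\mapsto b(v,z)$ is linear and onto. By the parametric Sard theorem, zero is a regular value for almost every $F$. Then $\cZ$ is empty or a manifold of dimension $n+d-2-r$.

Suppose that $x\ne0$. The matrix $vz'$, the matrices $\tilde vz'$ for $\tilde v$ in a basis of $v^\perp$, and the matrices $v(0,\tilde u)'$ for $\tilde u$ in a basis of $\R^m$ are linearly independent. Thus $b(v,z)$ and its $r\times(d-1)$ derivative in these directions are independent linear functions of $F$. The first $n-1$ columns of this derivative represent $F(z)'$ on $v^\perp$. Being silent and not regular therefore has codimension at least $r+1$ in $F$. The pairs with $x=0$ form a set of dimension only $d-2$. By Lemma \ref{facts}(c), the nonregular silent pairs have dimension less than $n+d-2-r$. This proves (b).

For (c), first take the plant with $b(v,z)_i=v_1z_i+v_2z_{i+1}$, $1\le i\le r$. The pairs
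\begin{equation}\label{pairs}
v=(-s,1,v_3,\dots,v_n),\qquad z=(1,s,\dots,s^r,z_{r+2},\dots,z_d)
\end{equation}
are silent. Suppose that $v'\Delta z=0$ for all of them. Comparing coefficients shows that $\Delta$ is supported in the first two rows and the first $r+1$ columns, that $\Delta_{21}=\Delta_{1,r+1}=0$, and that $\Delta_{2,i+1}=\Delta_{1i}$ for $i\le r$. Hence $\Delta\in\cF$. So there are $nd-r$ pairs $(v^j,\zeta^j)$ of the form \eqref{pairs} whose matrices $v^j(\zeta^j)'$ are independent.

For general $F$, let $M_j=[F_1'v^j\ \cdots\ F_r'v^j]$ and
\[
z^j(F)=\det(M_j'M_j)\,\zeta^j-M_j\operatorname{adj}(M_j'M_j)M_j'\zeta^j .
\]
This vector is polynomial in $F$ and satisfies $b(v^j,z^j(F))=M_j'z^j(F)=0$. At the plant above, $M_j$ has rank $r$, so $z^j(F)$ is a nonzero multiple of $\zeta^j$. The $nd-r$ matrices $v^jz^j(F)'$ are thus independent for one $F$, and hence for almost every $F$.
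\end{proof}

\begin{remark}\label{radon}
Let $r=d$ and $n\ge3$. Then, for almost every plant, {\rm(S)} is equivalent to $\cZ\ne\emptyset$. Indeed, the complex silent pairs form a general linear section, of dimension $n-2\ge1$, of the Segre variety. It is irreducible and spans the linear space that cuts it out \cite[Proposition 18.10]{harris}. If it has real points, they form a manifold of dimension $n-2$ and are Zariski dense.

Moreover, $\cZ=\emptyset$ means that the square matrix $[F_1'v\ \cdots\ F_d'v]$ is invertible for all real $v\ne0$. By \cite{alp}, this is impossible when $n$ exceeds the Hurwitz--Radon number of $d$, and in particular when $d$ is odd. In that case almost every plant with $r=d$ belongs to regime {\rm(iii)}.
\end{remark}

\section{Online Implementation}

\subsection{Exact identification}

\begin{theorem}\label{exact}
Let $r<n$. Suppose that $(A,B)$ is controllable and that the matrices $vz'$ of silent pairs with $\rank F(z)=r$ span $\cF^\perp$. Apply $u_t=Kx_t+\varepsilon\eta_t$, with any fixed $K$ and $\varepsilon>0$, for $T_0=(n+1)(p+1)$ steps. Then, almost surely, every $\tilde\theta$ with
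\begin{equation}\label{consistent}
x_{t+1}\in\cA(\tilde\theta)z_t,\qquad 0\le t<T_0,
\end{equation}
satisfies $\cA(\tilde\theta)=\cA$.
\end{theorem}

\begin{proof}
Fix $\tilde\theta$ with $\tilde\cA=\cA(\tilde\theta)\ne\cA$. We claim that the set
\[
\{(z,w):Gz+F(z)w\in\tilde\cA z\}
\]
is null. Its $z$-sections are affine spaces or empty. If it were not null, then $\cA z\subset\tilde\cA z$ on a set of $z$ of positive measure. For almost every $z$ we have $\dim\cA z=r\ge\dim\tilde\cA z$, so the inclusion would be an equality. For each $M\in\tilde\cA$, the minors of order $r+1$ of $[(M-G)z\ \ F(z)]$ would then vanish on a set of positive measure, hence identically. Thus $v'(M-G)z=0$ for all silent pairs with $\rank F(z)=r$, and $M-G\in\cF$. This gives $\tilde\cA\subset\cA$ with $\dim\tilde\cA\geq r$, a contradiction.

Consider now $p+1$ samples $(z,w)$. The semialgebraic set of tuples consisting of a wrong $\tilde\theta$ and $p+1$ samples consistent with it has dimension at most
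\[
p+(p+1)(d+r-1)<(p+1)(d+r).
\]
Its projection to the sample space is therefore null.

It remains to find $p+1$ samples with a joint density. Given $x_t$ and $w_t,\dots,w_{t+n-1}$, the state $x_{t+n}$ is an affine function of $\eta_t,\dots,\eta_{t+n-1}$. Its linear part is polynomial in the noises. It is onto when they vanish, because $(A+BK,B)$ is controllable, and hence it is almost surely onto. So $(z_{t+n},w_{t+n})$ has a density given the history at time $t$. The samples at times $j(n+1)-1$, $1\le j\le p+1$, have the required joint density.
\end{proof}

By Lemma \ref{generic}, the hypotheses hold for almost every plant. The true plant satisfies \eqref{consistent}, and a solution can be selected semialgebraically. This proves case (i) of Theorem \ref{main}.

\subsection{Testing a model with nearly silent inputs}

For the rest of the construction, let $r\ge n$.

\begin{lemma}\label{gauss}
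Suppose that Lemma \ref{generic}{\rm(a)} holds. Fix $K$, let $x$ range over a bounded set, and put $z=(x,Kx+\eta)$ and $x^+=Gz+F(z)w$. Uniformly in $x$:

{\rm(a)} $\PP(\sigma(z)\le\epsilon)\le\Lambda\epsilon^c$, and in particular $x^+\ne0$ almost surely;

{\rm(b)} the law of $x^+/|x^+|$ is at least $c$ times the uniform law on $\Sp^{n-1}$, with one $c$ for all nearby plants.
\end{lemma}

\begin{proof}
Let $f(\eta)$ be the determinant of the first $n$ columns of $F(z)$. Its part of degree $n$ is nonzero and does not depend on $x$, so $\E f^2\ge c$. Since $\sigma(z)\ge c|f|/|z|^n$, part (a) follows from Lemma \ref{facts}(a) and the Gaussian tail of $|z|$.

With probability at least $c$, the vector $\eta$ lies in the unit ball about a fixed large multiple of $u^0$. There $x^+$ is conditionally Gaussian, with bounded mean and with covariance between $I$ and $\Lambda I$. Its density is bounded below on the unit ball, which gives (b).
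\end{proof}

We divide time into \emph{rounds} of two steps. In a round starting at time $t$, first apply $u_t=\alpha\eta$, where $\alpha>0$ and $\alpha\ge|x_t|$. For now take $\alpha=1+|x_t|$. Next observe $\bar x=x_{t+1}/|x_{t+1}|$, choose a vector $u$, and apply $u_{t+1}=|x_{t+1}|u$. The round records
\[
z=(\bar x,u),\qquad y=x_{t+2}/|x_{t+1}|=G_{t+1}z .
\]
By homogeneity, Lemma \ref{gauss}(b) applies to $\bar x$, whatever happened before the round.

Let $n\le r\le d$, and fix a reference plant $\theta^0$ satisfying (S) and the conclusions of Lemma \ref{generic}. We first build a learner for plants near $\theta^0$. For $a=(a_0,\dots,a_r)$ with all $a_i\in(\cF^0)^\perp$, let $\cA_a$ and $b_a$ be the affine space and the bilinear map of the plant $\theta^0+a$. If $\theta$ is near $\theta^0$, then $\cA(\theta)$ is a graph over $\cF^0$. Hence $\cA(\theta)=\cA_{a^*}$ for a unique $a^*$, and
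\[
G_t=G^0+a_0^*+\sum_i\omega_t^i(F_i^0+a_i^*)
\]
with independent identically distributed Gaussian vectors $\omega_t$. As $\theta\to\theta^0$, we have $a^*\to0$, and the mean and covariance of $\omega_t$ tend to $0$ and $I$.

Choose $q=nd-r$ regular silent pairs $(v_j,(x_j,u_j))$ of $\theta^0$, with $|v_j|=|x_j|=1$, whose matrices form a basis of $(\cF^0)^\perp$. Choose balls $U_j$ about them in $\Sp^{n-1}\times\Sp^{n-1}\times\R^m$, so small that for every $a$ there is an index $j$ with
\begin{equation}\label{frame}
\big|(v'a_iz)_{i=0}^r\big|\ge c|a|\qquad\text{for all }(v,z)\in U_j .
\end{equation}

The procedure $\mathrm{Test}(a,h)$ is as follows. For each $j=1,\dots,q$, repeat rounds until the observed $\bar x$ admits a pair $(v,u)$ with
\[
(v,\bar x,u)\in U_j,\qquad |b_a(v,(\bar x,u))|\le h .
\]
Call this round successful, use such a $u$ in it, and record $s_j=v'(y-(G^0+a_0)z)$. In unsuccessful rounds use $u=0$. Accept $a$ if $\max_j|s_j|\le\Lambda_1h$.

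\begin{lemma}\label{test}
There are a closed ball $\cB$ about $0$ of diameter $h_0\le1$, a compact neighborhood $\cN$ of $\theta^0$, and constants $c,\Lambda_1>0$ and $\Lambda_2>1$ with the following properties. Every $\theta\in\cN$ has $a^*\in\cB$ and $\dim\cF=r$, and satisfies {\rm(S)}. For $\theta\in\cN$, $a\in\cB$ and $0<h\le1$, conditionally on the past:

{\rm(a)} each round is successful with probability at least $c$ if $r<d$, and at least $ch$ if $r=d$;

{\rm(b)} with probability at least $0.9$, the test accepts if $|a-a^*|\le h$, and rejects if $|a-a^*|\ge\Lambda_2h$.
\end{lemma}

\begin{proof}
If $r<d$, the derivative of $b_0$ in $(v,u)$ is onto at each chosen pair. By the implicit function theorem, $b_a=0$ has a solution in $U_j$ for every $(\bar x,a)$ near $(x_j,0)$.

If $r=d$, this derivative has rank $d-1$. Solve $d-1$ suitable components of $b_a=0$ for $(v,u)$ as a smooth function of $(\bar x,a)$. The remaining component becomes a smooth function $f(\bar x,a)$ with $f(x_j,0)=0$. Its derivative in $\bar x$ is nonzero there, because zero is a regular value of $b_0$. For all small $a$, the function $f(\cdot,a)$ thus has a zero near $x_j$, and the set where $|f(\cdot,a)|\le h$ has measure at least $ch$.

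Choose $\cB$ small enough for these statements, and then choose $\cN$ small. Lemma \ref{gauss}(b) gives (a). Taking $a=a^*$ gives exact silent pairs of $\theta$ near the chosen ones. Their matrices remain independent, so (S) holds.

In a successful round, with $\omega$ the noise of its second step,
\[
s_j=(1,\omega')\psi,\qquad \psi=\big(v'(a_i^*-a_i)z\big)_{i=0}^r+\big(0,b_a(v,z)\big).
\]
Given the history before that step, $s_j$ is Gaussian with second moment between $c|\psi|^2$ and $\Lambda|\psi|^2$. If $|a-a^*|\le h$, then $|\psi|\le\Lambda h$ for all $j$. Chebyshev's inequality gives the first half of (b) when $\Lambda_1$ is large. If $|a-a^*|\ge\Lambda_2h$, then \eqref{frame} provides an index $j$, fixed before the test, with $|\psi|\ge(c\Lambda_2-1)h$. Lemma \ref{facts}(a) with $k=1$ gives the second half when $\Lambda_2$ is large.
\end{proof}

Thus, for $r<d$, testing a model to accuracy $h$ takes a bounded expected number of steps, however small $h$ is. Algorithm 1 turns the test into a search. Put $h_k=2^{-k}h_0$.

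\begin{table}[H]
\centering
\begin{tabular}{p{0.93\textwidth}}
\toprule
\textbf{Algorithm 1} \emph{Search with Nearly Silent Inputs}\\
\midrule
1: \textbf{Initialization:} Set $a=0$ and $k=0$. Fix a number of stages and a number $L$ of repetitions.\\
2: \textbf{for} each stage \textbf{do}\\
3: \quad Set $h=h_k/(2\Lambda_2)$. Take a maximal $h$-separated subset of $\{\tilde a\in\cB:|\tilde a-a|\le h_k\}$.\\
4: \quad \textbf{Evaluation:} At each of its points $\tilde a$, run $\mathrm{Test}(\tilde a,h)$ $L$ times and take the majority.\\
5: \quad \textbf{Update:} If some $\tilde a$ is accepted, set $a\leftarrow\tilde a$ and $k\leftarrow k+1$.\\
6: \quad Otherwise keep $a$ and set $k\leftarrow\max(k-1,0)$.\\
7: \textbf{return} $\cA_a$.\\
\bottomrule
\end{tabular}
\end{table}

\begin{lemma}\label{search}
Give Algorithm 1 a budget of $N\geq 2$ rounds, and stop it if the budget runs out. Its parameters can be chosen so that, for every $\theta\in\cN$, with probability at least $1-\Lambda/N$,
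\[
|a-a^*|\le\begin{cases}\Lambda e^{-cN},&r<d,\\ \Lambda N^{-1}\log^4N,&r=d.\end{cases}
\]
\end{lemma}

\begin{proof}
Consider first the algorithm without a budget. Each stage tests a bounded number of points. Call a stage correct if all tested points within $h$ of $a^*$ are accepted, and all those at distance at least $h_{k+1}$ are rejected. By Lemma \ref{test}(b) and Azuma's inequality, a stage is incorrect with conditional probability at most $\Lambda e^{-cL}$.

Let $\ell$ be the largest integer in $[0,k]$ with $|a-a^*|\le h_\ell$. It exists because $\cB$ has diameter $h_0$. Put $\Phi=2\ell-k$. Then $\Phi\le\ell$, and initially $\Phi=0$.

A correct stage increases $\Phi$ by at least one. Indeed, if it accepts a point, then the new $\ell$ and $k$ both equal $k+1$. If it accepts none, then $|a-a^*|>h_k$, so $\ell\le k-1$. In that case $k$ decreases and $\ell$ is unchanged.

In any stage, the new distance to $a^*$ is at most $h_\ell+h_k\le2h_\ell$, and $k$ changes by at most one. So $\ell$ decreases by at most one, and $\Phi$ by at most three. After $s$ stages of which $s_0$ are incorrect,
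\begin{equation}\label{potential}
|a-a^*|\le h_0\,2^{-(s-4s_0)} .
\end{equation}

If $r<d$, take $L$ constant and so large that a stage is incorrect with conditional probability at most $1/16$. Take $s=\lfloor c_1N\rfloor$ with $c_1$ small. By Chernoff's bound and Lemma \ref{test}(a), outside an event of probability $\Lambda e^{-cN}$ we have $s_0\le s/8$ and the budget suffices.

If $r=d$ and $N$ is large, take $L=\lceil\log^2N\rceil$ and $s=\lfloor\log_2(N/\log^4N)\rfloor$. Then $s_0=0$ with probability at least $1-\Lambda/N$. The algorithm needs $O(\log^3N)$ successful rounds, and each round succeeds with conditional probability at least $cN^{-1}\log^4N$. The budget again suffices with probability at least $1-\Lambda/N$. In both cases \eqref{potential} finishes the proof.
\end{proof}

\subsection{Removing the reference plant}

\begin{proof}[Proof of the upper bounds in Theorem \ref{main}{\rm(ii)--(iv)}]
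Step 1: A preliminary estimate.

Let $\phi(\theta)$ list the coefficients of the linear map $z\mapsto Gz$ and of the quadratic map $z\mapsto\E[G_tzz'G_t']$. In a \emph{least-squares round} take $u=\eta$. From $N$ such rounds, regress $y$ on $z$, and $yy'$ on the quadratic monomials in $z$. The regressors and residuals have uniformly bounded moments of each order. By Lemma \ref{gauss}(b), the conditional second moment matrices of the regressors are at least $cI$, since no nonzero linear or quadratic form vanishes on $\Sp^{n-1}\times\R^m$. Apply Lemma \ref{facts}(d) to the Gram matrices and to the sums of regressors times residuals. This gives
\begin{equation}\label{ls}
|\hat\phi-\phi(\theta)|=o(N^{-1/2}\log N)\quad\text{almost surely.}
\end{equation}
For $r>d$, use only such rounds and return the resulting estimate of $G$.

Step 2: The learner for $n\le r\le d$.

Countably many of the neighborhoods in Lemma \ref{test}, say $\cN_1,\cN_2,\dots$, cover all reference plants. This list depends only on $n,m,r$. Epoch $j$ begins with $2^j$ least-squares rounds. Let $\hat\phi$, with first component $\tilde G$, be the estimate from all such rounds so far. Select the least $i\le j$ with
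\[
\dist(\hat\phi,\phi(\cN_i))\le2^{-j/4}.
\]
Run Algorithm 1 for $\cN_i$ with a budget of $2^j$ rounds, and let $\hat\cA$ be its output. If $\dist(\tilde G,\hat\cA)\le j2^{-j/2}$, return the projection of $\tilde G$ onto $\hat\cA$. Otherwise, or if there is no such $i$, return $\tilde G$. Keep these estimates until the next epoch ends.

Step 3: The error.

By \eqref{ls}, the returned matrix is eventually within $O(j2^{-j/2})$ of $G$. Epoch $j$ ends at a time of order $2^j$, so (iv) follows.

Now suppose that $\theta$ satisfies (S) and the conclusions of Lemma \ref{generic}. Let $i^*$ be the least $i$ with $\phi(\theta)\in\phi(\cN_i)$. These sets are compact, so by \eqref{ls} the selected index eventually equals $i^*$. Take $\tilde\theta\in\cN_{i^*}$ with $\phi(\tilde\theta)=\phi(\theta)$. The two plants have the same transition law, the same $G$, and the same function $|b(v,z)|^2$. They therefore have the same silent pairs. Both satisfy (S), so $\cA(\tilde\theta)=\cA(\theta)$.

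Apply Lemma \ref{search} to $\tilde\theta$. The failure probabilities are summable over the epochs. The two parametrizations $\theta$ and $\theta^0+a^*$ of $\cA$ differ by a fixed affine change of the noise, so $\err(\hat\cA)\le\Lambda|a-a^*|$. The Borel--Cantelli lemma gives the bounds on $\err(\hat\cA)$ in (ii) and (iii). By these bounds and \eqref{ls}, the projection is eventually returned. It is a bounded point of $\hat\cA$, and so $e_T\le\Lambda\err(\hat\cA)$.
\end{proof}

These experiments may destabilize the plant. An initial stabilizer, as assumed in \cite{source}, prevents this.

\begin{theorem}\label{safe}
Suppose that Assumption \ref{aW} holds and that the learner is given a stabilizer $K^{(0)}$. For every $\varepsilon>0$, the upper bounds in Theorem \ref{main}{\rm(i)--(iii)} can be attained with
\[
J(\xi;u)\le J(\xi;K^{(0)})+\Lambda\varepsilon^2 ,
\]
where $\Lambda$ does not depend on $\varepsilon$.
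\end{theorem}

\begin{proof}
In case (i), apply Theorem \ref{exact} with $K=K^{(0)}$, and use $K^{(0)}$ afterwards. Each of the $T_0$ centered perturbations adds at most $\Lambda\varepsilon^2$ to the cost.

In the other cases, let $M_k\ge1$ bound $|u|$ on the sets $U_j$ in use in round $k$, and put $M_k=1$ in least-squares rounds. Before round $k$, apply $K^{(0)}$ until $|x_t|\le\alpha_k:=\varepsilon2^{-k}/M_k$. Then perform the round with $\alpha=\alpha_k$. All estimates in terms of rounds remain valid.

Let $V_0(x)=J(x;K^{(0)})$. The quantity $\E[z_t'Wz_t+V_0(x_{t+1})\mid z_t]-V_0(x_t)$ vanishes at waiting steps and is at most $\Lambda|z_t|^2$ at the others. In both steps of round $k$ we have $\E|z_t|^2\le\Lambda\varepsilon^24^{-k}$. Summation gives the cost bound.

It remains to show that $k$ rounds take time $O(k)$. Let $\tau_k$ be the waiting time before round $k$, which is almost surely finite. Let $M$ be the bound on $|u|$ belonging to $\cN_{i^*}$, so that eventually $M_k\le M$. Condition on the history at the start of round $k-1$. The state at the end of that round has second moment at most $\Lambda\varepsilon^24^{-k}$. Exponential stability and Markov's inequality bound the conditional probability of $\{\tau_k>s,\ M_k\le M\}$ by $\Lambda M^2e^{-cs}$. Lemma \ref{facts}(d) now gives $\tau_1+\dots+\tau_k\le\Lambda k$ for all large $k$.
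\end{proof}

\section{Lower Bounds for Arbitrary Feedback Experiments}

\subsection{The exponential regime}

A learner might hope to find silent inputs faster than Algorithm 1 does, for example by a Newton-type method. The next theorem rules this out.

\begin{theorem}\label{lowexp}
Let $r\ge n$, and draw $\theta$ uniformly from a unit coordinate cube in $\R^p$. There is $\Lambda$, depending only on $n,m,r$, such that every learner satisfies
\[
\PP(e_T\le\epsilon)\le\Lambda^T\epsilon^{1/2}\qquad(T\ge1,\ \epsilon>0).
\]
\end{theorem}

\begin{proof}
We compare the experiment with one in which each observation depends on only finitely many binary digits of $\theta$. All constants in this proof depend only on $n,m,r$.

Step 1: Cubes on which the transition laws are comparable.

Let $\cC$ be a cube of side $h$ with center $(G_\cC,F_\cC)$. Let $\sigma_\cC$ be the function $\sigma$ of the center, and put $\Sigma_\cC(z)=F_\cC(z)F_\cC(z)'$. Call $\cC$ \emph{resolved} at $z\ne0$ if $\sigma_\cC(z)\ge\sqrt p\,h$. Every $\theta\in\cC$ is within $\sqrt p\,h/2$ of the center. On a resolved cube we therefore have
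\[
\tfrac14\Sigma_\cC(z)\le F(z)F(z)'\le\tfrac94\Sigma_\cC(z),\qquad
|\Sigma_\cC(z)^{-1/2}(G-G_\cC)z|\le\tfrac12 .
\]
Comparing Gaussian densities gives the inequality of measures
\begin{equation}\label{dom}
N\big(Gz,F(z)F(z)'\big)\le\Lambda_3\,N\big(G_\cC z,4\Sigma_\cC(z)\big).
\end{equation}

Step 2: A uniformly distributed plant is rarely nearly silent.

Let $\theta$ be uniform on any coordinate cube of side $h$, and let $|z|=1$. The entries of $F(z)$ are independent, with densities at most $\sqrt d/h$. If $\sigma(z)\le\epsilon h$, then one of the first $n$ columns is within $\sqrt n\,\epsilon h$ of the span of the other $n-1$. Given those columns, its component along a unit normal has density at most $\sqrt{nd}/h$. Hence
\begin{equation}\label{small}
\PP(\sigma(z)\le\epsilon h)\le\Lambda\epsilon .
\end{equation}

Step 3: Change of measure.

Let $\cC_{-1}$ be the initial cube. Once $z_t$ is chosen, let $\cC_t$ be the largest dyadic subcube of $\cC_{t-1}$ that contains $\theta$ and is resolved at $z_t$. Define a measure $\tilde\PP$ with the same prior and learner, but with
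\[
x_{t+1}\sim N\big(G_{\cC_t}z_t,4\Sigma_{\cC_t}(z_t)\big).
\]
In particular $z_t\ne0$ almost surely.

We show by induction that, under $\tilde\PP$, the cubes exist and $\theta$ is uniform on the latest cube given the seed, the states and the cubes. Suppose that this holds for $\cC_{t-1}$, of side $h$. Let $N_t$ be the number of halvings needed to reach $\cC_t$. If $N_t>j$, then $\sigma(z_t)\le\frac32\sqrt p\,h2^{-j}$. By \eqref{small}, this has conditional probability at most $\Lambda2^{-j}$, and so $\cC_t$ exists. The maximal resolved subcubes form a partition, up to a null set, that is determined by $\cC_{t-1}$ and $z_t$. Also, $x_{t+1}$ depends on $\theta$ only through $\cC_t$. Thus $\theta$ is conditionally uniform on $\cC_t$.

The conditional expectation of $2^{N_t/2}$ is bounded by a constant $\Lambda_4$. The side $h_T$ of $\cC_{T-1}$ therefore satisfies $\tilde\E h_T^{-1/2}\le\Lambda_4^T$. Condition also on $F$, and take a unit matrix $\Delta\in\cF^\perp$. Then $e_T\ge|\langle\hat G^{(T)}-G,\Delta\rangle|$, and $\langle G,\Delta\rangle$ has density at most $\sqrt{nd}/h_T$. Consequently,
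\[
\tilde\PP(e_T\le\epsilon)\le\tilde\E\min(1,\Lambda\epsilon/h_T)\le(\Lambda\epsilon)^{1/2}\Lambda_4^T .
\]
Finally, \eqref{dom} gives by induction $\PP\le\Lambda_3^t\tilde\PP$ for the joint law of $\theta$, the seed and $x_0,\dots,x_t$. At each step this inequality also shows that the next cube exists $\PP$-almost surely. Taking $t=T$ completes the proof.
\end{proof}

Take $\epsilon=(2\Lambda)^{-2T}$, apply the Borel--Cantelli lemma, and cover $\R^p$ by countably many cubes. This proves the lower bound in Theorem \ref{main}(ii), in fact for all large $T$.

\subsection{The polynomial regimes}

Here the bounds hold even if the matrices $F_i$ are known.

\begin{lemma}\label{info}
Fix $F$, a learner and a unit matrix $\Delta\in\cF^\perp$. Suppose that, for every $G$, almost surely $z_t\neq0$ and $\sigma(z_t)>0$ for all $t$. Put
\[
I_T=1+\sum_{t<T}\ \sup_{v\ne0}\frac{(v'\Delta z_t)^2}{|b(v,z_t)|^2}\ \le\ 1+\sum_{t<T}\sigma(z_t)^{-2}.
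\]
Then for almost every $G$, almost surely, $e_{2^j}\ge j^{-2}I_{2^j}^{-1/2}$ for all large $j$.
\end{lemma}

\begin{proof}
Let $G=\bar G+\tau\Delta$, with $\bar G$ fixed and $\tau\sim N(0,1)$. The supremum in $I_T$ equals $(\Delta z_t)'(F(z_t)F(z_t)')^{-1}\Delta z_t$. The inputs are functions of the seed and the observed states. Hence the posterior law of $\tau$ at time $T$ is Gaussian with variance $1/I_T$. Since $e_T\ge|\langle\hat G^{(T)}-\bar G,\Delta\rangle-\tau|$, we get $\PP(e_T\le\epsilon I_T^{-1/2})\le\epsilon$. Apply the Borel--Cantelli lemma and then Fubini's theorem.
\end{proof}

\begin{remark}\label{dither}
Let $r\ge n$ and $u_t=Kx_t+\alpha_t\eta_t$, where $K$ is fixed and $\alpha_t\ge\varepsilon|x_t|$ is chosen before $\eta_t$, for a fixed $\varepsilon>0$. By Lemma \ref{gauss}(a), eventually $\sigma(z_t)\ge t^{-\Lambda}$. Lemma \ref{info} then gives $e_T\ge T^{-\Lambda}$ for all large powers of $2$, for every estimator and almost every plant. So this standard form of probing cannot attain the exponential rate.
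\end{remark}

For $r\ge d$, silent pairs exist only over a thin set of states. We must show that feedback cannot hold the state near this set. The difficulty is that the noise degenerates there. The next lemma shows that the remaining noise still moves the state away.

\begin{lemma}\label{cone}
Let $r\ge d$. Put $\nu=1$ if $r=d$, and $\nu=2$ if $r>d$. For almost every $F$, no silent pair has $x=0$, and there is a real homogeneous polynomial $f$ of positive degree whose zero set $\cX\subset\R^n$ has the following properties:

{\rm(a)} $\dim\cX\le n-\nu$, $\xi\notin\cX$, and $x\in\cX$ for every silent pair $(v,(x,u))$;

{\rm(b)} for every $z\ne0$, the polynomial $w\mapsto f(F(z)w)$ is not identically zero.
\end{lemma}

\begin{proof}
We work over $\mathbb C$, with the same bilinear map $b$, and use Lemma \ref{facts}(c). For almost every $F$, the projective variety of silent pairs has dimension at most $n+d-2-r$. It has no point with $x=0$ or with $x$ proportional to $\xi$, because such pairs depend on at most $d-1<r$ parameters. Its image under $(v,z)\mapsto x$ is therefore a projective variety. The cone $\cX_{\mathbb C}$ over this image, including the origin, has dimension at most $n-\nu$. It is the common zero set of homogeneous polynomials $f_1,\dots,f_l$ of one positive degree. Put $f=\sum_j|f_j|^2$ on $\R^n$. This gives (a).

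If (b) fails, then the complex range $V$ of some $F(z)$, $z=(x,u)\ne0$, lies in $\cX_{\mathbb C}$. Let $k\ge1$ be the codimension of $V$. Put $\iota=1$ if $0\ne x\in V$, and $\iota=0$ otherwise. Let $s=n-k-\iota$.

For fixed $k$ and $\iota$, consider all tuples
\[
\big(V,[z],\ x_1,\dots,x_s,\ [v_1],u_1,\dots,[v_s],u_s\big)
\]
in which $(V,z)$ has these values of $k$ and $\iota$, and $x_1,\dots,x_s\in V$ are independent modulo $x$. They form a constructible set of dimension
\[
N=k(n-k)+(d-1-k\iota)+s(n-k)+s(d-1).
\]
Impose on $F$ the conditions
\begin{equation}\label{incidence}
F_iz\in V,\qquad v_j'F_i(x_j,u_j)=0\qquad(1\le i\le r,\ 1\le j\le s).
\end{equation}
The vectors $z,(x_1,u_1),\dots,(x_s,u_s)$ are independent, so these conditions have codimension $r(k+s)\ge d(k+s)$. Substituting $d=n+m$ and $s=n-k-\iota$ gives
\[
N-d(k+s)=s(n-k)-1-(k-1)(m+k+\iota)<s(n-k).
\]
For almost every $F$, the tuples satisfying \eqref{incidence} thus form a set of dimension less than $s(n-k)$, which is empty if $s(n-k)=0$.

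On the other hand, if the range $V$ of $F(z)$ lies in $\cX_{\mathbb C}$, then every admissible choice of $x_1,\dots,x_s\in V$ extends to such a tuple. These choices form a nonempty set of dimension $s(n-k)$. This contradiction proves (b).
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{main}{\rm(iii)} and {\rm(iv)}]
Fix $F$ as in Lemmas \ref{generic} and \ref{cone}, and fix any $G$.

Step 1: The noise is small only near $\cX$.

Zero is a regular value of $b$ on a compact manifold. Hence, for unit $v$ and $z$,
\begin{equation}\label{errorbound}
|b(v,z)|\ge c\,\dist((v,z),\cZ),
\end{equation}
where the distance to the empty set is taken to be $1$. On $\cZ$ we have $|x|\ge c$ and $x\in\cX$. Also $\dist(x,\cX)\le|x|$. It follows that, for every $x\ne0$ and every $u$,
\begin{equation}\label{sigmadist}
\sigma((x,u))\ge c\,\dist(x,\cX)/|x| .
\end{equation}

Step 2: Two bounds on the next state.

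Let $|z|=1$, $\sigma=\sigma(z)>0$, $y=Gz+F(z)w$ and $\rho=\dist(y,\cX)$. The law of $y$ is a mixture of translates of $N(0,\sigma^2I)$. Tile $\R^n$ by cubes of side $\sigma$ and apply Lemma \ref{facts}(b) to each. This gives
\begin{equation}\label{tube}
\PP(\rho\le\epsilon)\le\Lambda(\epsilon/\sigma)^\nu .
\end{equation}
The top-degree part of $w\mapsto f(y)$ is $f(F(z)w)$. By Lemma \ref{cone}(b) and compactness, $\E f(y)^2\ge c$ for all unit $z$. Moreover, $|f(y)|\le\Lambda\rho|y|^{\deg f-1}$. Lemma \ref{facts}(a) and the Gaussian tail of $|y|$ give
\begin{equation}\label{uniform}
\PP(\rho\le\epsilon)\le\Lambda\epsilon^{c_0},
\end{equation}
with $\Lambda$ and $c_0>0$ independent of $z$.

Step 3: A moment bound valid for every feedback.

Fix $0<\beta<\nu$. A weighted geometric mean of \eqref{tube} and \eqref{uniform} gives
\[
\PP(\rho\le\epsilon)\le\Lambda\sigma^{-\beta}\epsilon^{\beta_2},\qquad \beta_2=\beta+c_0(1-\beta/\nu)>\beta .
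\]
Choose $\beta_1\in(\beta,\beta_2)$. Since $\sigma$ is bounded, $\E\rho^{-\beta_1}\le\Lambda\sigma^{-\beta}$. By H\"older's inequality,
\[
\E(|y|/\rho)^\beta\le\Lambda\sigma^{-\beta\gamma},\qquad\gamma=\beta/\beta_1<1 .
\]
Put $Y_t=(|x_t|/\dist(x_t,\cX))^\beta$. It is unchanged by scaling $x_t$, and $Y_0<\infty$. By induction, \eqref{sigmadist} and \eqref{uniform} show that $x_t\notin\cX$ and $\sigma(z_t)>0$ almost surely. By \eqref{sigmadist} and Jensen's inequality,
\[
\sigma(z_t)^{-\beta}\le\Lambda Y_t,\qquad \E Y_{t+1}\le\Lambda(\E Y_t)^\gamma .
\]
Since $\gamma<1$, we conclude that $\sup_t\E Y_t<\infty$.

Step 4: Conclusion.

By Markov's inequality and the Borel--Cantelli lemma, $\sum_{t<T}Y_t\le T\log^2T$ for all large powers of $2$. Since $\beta<2$,
\[
\sum_{t<T}\sigma(z_t)^{-2}\le\Big(\sum_{t<T}\sigma(z_t)^{-\beta}\Big)^{2/\beta}\le\Lambda(T\log^2T)^{2/\beta}.
\]
Take $\beta$ close to $\nu$. Lemma \ref{info} gives $e_T\ge T^{-1/\nu-\epsilon}$. This proves (iii), and (iv) for $r>d$.

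If $r=d$ and (S) fails, choose a unit matrix $\Delta\in\cF^\perp$ with $v'\Delta z=0$ on $\cZ$. By \eqref{errorbound}, $|v'\Delta z|\le\Lambda|b(v,z)|$ for all $v,z$. Thus $I_T\le\Lambda T$, and Lemma \ref{info} gives the rest of (iv).
\end{proof}

\section{An RL Algorithm for a Completely Unknown System Model}

We now return to the LQ problem. Suppose that Assumption \ref{aW} holds and that the plant has a stabilizer, which the learner need not know. Put $\cE(X)=\E[G_t'XG_t]$. The Riccati equation
\begin{equation}\label{ric}
x'Px=\min_u z'Hz,\qquad H=W+\cE(P),
\end{equation}
has a unique positive definite solution, and the optimal cost is $\xi'P\xi$ \cite{dekoning}. Let $\kappa\ge1$ be the least number with $H\le\kappa W$.

For $r\le n$, a matrix in $\cA$ is determined by its value at one typical $z$. Once $\cA$ is known, the unobserved matrices $G_t$ can thus be read from the trajectory.

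\begin{table}[H]
\centering
\begin{tabular}{p{0.93\textwidth}}
\toprule
\textbf{Algorithm 2} \emph{LQ Control from Reconstructed Matrices, for $r\le n$}\\
\midrule
1: Run the learner of Theorem \ref{main} for $\lceil T/2\rceil$ steps and obtain $\hat\cA$.\\
2: For the remaining $N=\lfloor T/2\rfloor$ steps, apply $u_t=(1+|x_t|)\eta_t$.\\
3: For each of these steps, find $\hat G_t\in\hat\cA$ with $\hat G_tz_t=x_{t+1}$.\\
4: Solve \eqref{ric} with $\hat\cE(X)=N^{-1}\sum_t\hat G_t'X\hat G_t$ in place of $\cE(X)$.\\
5: \textbf{return} the minimizing gain $\hat K_T$, or $0$ if a preceding step has no solution.\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}\label{lq}
Let $r\le n$ and $0<\delta<1$, and suppose that Assumption \ref{aW} holds. For almost every stabilizable plant, with probability at least $1-\delta-o(1)$ as $T\to\infty$, the gain $\hat K_T$ is a stabilizer and
\[
J(x;\hat K_T)\le\Big(1+\Lambda_0\kappa^3\,\frac{r+\log(1/\delta)}{T}\Big)x'Px\qquad\text{for all }x .
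\]
Here $\Lambda_0$ is an absolute constant. The $o(1)$ term depends on the plant, on $W$ and on $\delta$.
\end{theorem}

\begin{proof}
Step 1: Reconstruction.

If $r<n$ and $T$ is large, then $\hat\cA=\cA$. By Lemma \ref{generic}(a), some minor of order $r$ of $F(z_t)$ is a nonzero polynomial in $\eta_t$. Hence $\hat G_t=G_t$ almost surely.

Let $r=n$. With probability $1-o(1)$, the space $\hat\cA$ has a parametrization $(\tilde G,\tilde F)$ within $e^{-cT}$ of $(G,F)$. By Lemma \ref{gauss}(a), we may also assume that $\sigma(z_t)\ge T^{-\Lambda}$ and $|w_t|\le T$ at all $N$ steps. The coordinates of $\hat G_t$ are $\tilde F(z_t)^{-1}(x_{t+1}-\tilde Gz_t)$, and they differ from $w_t$ by at most $T^\Lambda e^{-cT}$. Thus $\max_t|\hat G_t-G_t|$ is exponentially small.

Step 2: Concentration.

The vectors $\bar w_t=(1,w_t')'$ are isotropic and sub-Gaussian with an absolute constant. Let $\hat M=N^{-1}\sum_t\bar w_t\bar w_t'$. By \cite[Theorem 5.39]{versh}, for large $N$, with probability at least $1-\delta$,
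\[
\|\hat M-I\|\le\epsilon/2,\qquad\epsilon=\Lambda\sqrt{(r+\log(1/\delta))/N},
\]
where $\Lambda$ is absolute. The matrix $\Gamma=[Gz\ \ F(z)]'P[Gz\ \ F(z)]$ is positive semidefinite with trace $z'\cE(P)z$, and $N^{-1}\sum_tz'G_t'PG_tz=\operatorname{tr}(\hat M\Gamma)$. Together with Step 1, this gives, for large $T$,
\[
-\epsilon H\le\hat\cE(P)-\cE(P)\le\epsilon H .
\]

Step 3: Perturbation.

Put $a=2\kappa\epsilon$, and take $T$ so large that $\kappa a^2\le1/2$. Since $H\le\kappa W$,
\begin{align*}
W+\hat\cE((1+a)P)&\le(1+a)H-aW+(1+a)\epsilon H\le(1+a)H,\\
W+\hat\cE((1-a)P)&\ge(1-a)H+aW-\epsilon H\ge(1-a)H .
\end{align*}
The empirical Riccati map is monotone and continuous. It therefore has a fixed point $\hat P$ between $(1-a)P$ and $(1+a)P$, which is its unique positive definite fixed point. The matrix $\hat H=W+\hat\cE(\hat P)$ lies between $(1-a)H$ and $(1+a)H$.

Fix $x$. Let $z^*$ be the minimizer in \eqref{ric}, let $\hat z=(x,\hat K_Tx)$, and put $e=\hat z-z^*$. Optimality gives $e'Hz^*=0$ and $e'\hat H\hat z=0$. Hence
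\[
e'He=e'(H-\hat H)\hat z\le a\,(e'He)^{1/2}(\hat z'H\hat z)^{1/2}.
\]
It follows that $\hat z'H\hat z=x'Px+e'He\le x'Px+\kappa a^2\hat z'W\hat z$, that is,
\[
(1-\kappa a^2)\,\hat z'W\hat z+\hat z'\cE(P)\hat z\le x'Px .
\]
Summing along the closed loop shows that $\hat K_T$ is a stabilizer and that
\[
J(x;\hat K_T)\le\frac{x'Px}{1-\kappa a^2}\le(1+8\kappa^3\epsilon^2)\,x'Px .\qedhere
\]
\end{proof}

\begin{remark}
An excess cost of order $1/T$ was known when the noise matrices are given and the noise is sampled \cite{cp1}. The new point is Step 1, which supplies equivalent information from states and inputs alone. For $r>n$ this step is impossible even for a known generic plant, since $F(z)$ has a kernel.
\end{remark}

\section{Examples}

\subsection{Example 1}

Let $r=1$ and $\rank F_1\ge2$. Suppose that $\Delta z=\lambda(z)F_1z$ whenever $F_1z\ne0$. If $F_1z$ and $F_1\tilde z$ are independent, then evaluation at $z+\tilde z$ gives $\lambda(z)=\lambda(\tilde z)$. For fixed $z$ such vectors $\tilde z$ are dense, so $\Delta$ is a multiple of $F_1$. Thus the spanning hypothesis of Theorem \ref{exact} holds.

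Both numerical examples in \cite{source} have invertible $B$ and $C$, so Theorem \ref{exact} applies to them. One finite trajectory determines $A,B,C,D$ exactly, up to the location and the scale of the scalar noise. Only these two numbers require averaging.

\subsection{Example 2}

Let $n=3$ and $m=2$, so that $[A\ B]$ has $15$ entries. Since $d=5$ is odd, Remark \ref{radon} applies. For almost every plant, the optimal error in the $15-r$ directions orthogonal to the noise is as follows.
\begin{center}
\begin{tabular}{lcccc}
\toprule
Number of noises $r$&$1,2$&$3,4$&$5$&$6,\dots,14$\\
\midrule
Optimal error&$0$&$e^{-\Theta(T)}$&$T^{-1+o(1)}$&$T^{-1/2+o(1)}$\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusion}

For almost every linear system with Gaussian multiplicative noises and exactly observed states, we have determined how fast one trajectory reveals the drift modulo the noise directions. The rate changes at two thresholds: the number of states, and the number of states plus inputs. The square-root rate of least squares is optimal above the second threshold and far from optimal below it. Given a stabilizer, the fast rates need almost no extra cost. When there are at most as many noises as states, they lead to an asymptotic LQ guarantee with no explicit dependence on the state and input dimensions. The best constant in the exponential regime, efficient implementations, and the effect of additive or measurement noise remain open.

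\end{document}
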